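# Sharp complexity of minimizing a one-parametric class of SOC merit functions for smooth monotone problems

Claude

*Autonomous unpublished manuscript*

In this article, we determine how fast the one-parametric SOC merit functions can be minimized from their values and gradients. The complementarity problem is given by two mappings whose Jacobians are bounded, Lipschitz continuous, jointly monotone with modulus $\mu$, and have a uniformly invertible sum. For $\mu>0$, a safeguarded and restarted conjugate gradient method halves the merit function in $O(\mu^{-3/2})$ iterations, whereas steepest descent with exact line search may need order $\mu^{-2}$. For $\mu=0$, the method reaches residual $\epsilon$ in $O((R/\epsilon)^3)$ iterations if the mappings are bounded by $R$ on the initial level set. When both mappings may be non-linear and the dimension is arbitrary, both exponents are optimal among descent methods that move in the span of past gradients. The first is also optimal among all deterministic methods that use only values and gradients of the merit function.

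**Keywords:** second-order cone; merit function; conjugate gradient method; iteration complexity; lower bound

**AMS Subject Classifications:** 90C33; 90C60; 65K05

## 1. Introduction

A merit function turns a complementarity problem into an unconstrained minimization problem, which can then be given to a general-purpose solver. For the non-linear complementarity problem, the standard example is the sum of squares of the Fischer–Burmeister (FB) function $\sqrt{a^2+b^2}-a-b$. Kanzow and Kleinmichel [12] placed this function in a one-parametric class. Chen and Tseng [6] carried the FB merit function over to second-order cones, and Chen and Pan [4] did so for the whole class.

The *second-order cone* (SOC) and its *Jordan product* are
$$\mathcal K^n:=\{(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}:\|x_2\|\le x_1\},\qquad x\circ y:=(\langle x,y\rangle,\ x_1y_2+y_1x_2).$$
Let $\mathcal K\subset\mathbb R^n$ be a Cartesian product of such cones, with products and square roots taken blockwise. Given $F,G:\mathbb R^n\to\mathbb R^n$, the second-order cone complementarity problem (SOCCP) asks for $\zeta$ such that
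$$F(\zeta)\in\mathcal K,\qquad G(\zeta)\in\mathcal K,\qquad\langle F(\zeta),G(\zeta)\rangle=0.$$
For $\tau\in(0,4)$, put
$$\phi_\tau(x,y):=[(x-y)^2+\tau\,x\circ y]^{1/2}-x-y,\qquad\psi_\tau:=\tfrac12\|\phi_\tau\|^2 .$$
The solutions of the SOCCP are the zeros of
$$f(\zeta):=\psi_\tau(F(\zeta),G(\zeta)).\tag{1}$$

The FB merit function, which corresponds to $\tau=2$, has a Lipschitz continuous gradient in the matrix case [19] and in the SOC case [5]. Chen and Pan [3] proved the same for every $\psi_\tau$, with constant $O(1+\tau^{-1})$. Their stated aim was to support the conjugate gradient method. This leaves three questions. How fast can conjugate gradients minimize (1)? Can another general-purpose method do better? Must the iteration count blow up as $\tau\to0$?

Earlier results give conditions under which stationary points are solutions [4,6], and linear convergence of derivative-free descent for related merit functions [14,18]. They do not settle these questions. Neither does the general theory, since $f$ need not be convex or twice differentiable. Acceleration is known under convexity or relaxations of it [1,11,13,15], and under a Lipschitz Hessian [1]. A Lipschitz gradient together with an inequality $\|\nabla f\|^2\ge cf$ permits no acceleration at all [21]. Even on strongly convex functions, the classical conjugate gradient methods need not outperform steepest descent [8].

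We answer the three questions under the following assumptions. Here $\zeta^0$ is the starting point, $B\ge1$, and $0\le\mu\le1$.

**(A1)** The Jacobians $F'$ and $G'$ are $B$-Lipschitz on $\mathbb R^n$. The norms of $F'$, $G'$ and $(F'+G')^{-1}$ are at most $B$ everywhere, and $f(\zeta^0)\le B$.

**(A2)** $\langle F'(\zeta)h,G'(\zeta)h\rangle\ge\mu\|h\|^2$ for all $\zeta,h\in\mathbb R^n$.

If $F$ is the identity and $G$ is monotone, the bound on $(F'+G')^{-1}$ is automatic. The reformulation of linear SOC programs in [6], where $F'=I-\Pi$ and $G'=-\Pi$ for an orthogonal projection $\Pi$, is covered with $\mu=0$. We write
$$\Omega:=\{\zeta:f(\zeta)\le f(\zeta^0)\},\qquad R:=\sup_{\zeta\in\Omega}\|(F(\zeta),G(\zeta))\|,$$
where $R$ may be infinite. We always assume $f(\zeta^0)>0$.

Theorem 3.1 shows that a safeguarded and restarted Dai–Yuan method reaches $f\le\epsilon^2$ within
$$O\Big(\min\Big\{\mu^{-3/2}\Big\lceil\log_2\frac{f(\zeta^0)}{\epsilon^2}\Big\rceil,\ \Big(\frac R\epsilon\Big)^3\Big\}\Big)\tag{2}$$
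iterations, for fixed $B$ and $\tau$. The method does not need to know $B$, $\mu$ or $R$, and the bound is independent of the dimension and of the number of cones. For $\mu>0$ and a suitable fixed restart period, the iteration count also stays bounded as $\tau\to0$.

Theorem 3.2 shows that neither exponent in (2) can be lowered by a descent method that moves in the span of past gradients. This covers conjugate gradient methods, and BFGS and limited-memory BFGS methods with scalar initial matrices, whatever their line search. The exponent $3/2$ cannot be lowered by any deterministic method that sees only $f$ and $\nabla f$. The exponent of steepest descent with exact line search is $2$.

These results concern the minimization of (1). Methods that use the vectors $F(\zeta)$ and $G(\zeta)$ directly can be faster: when $F$ is the identity, projection methods attain the exponent $1$ [16]. Our lower bounds use non-linear $F$ and $G$ in high dimension. We do not claim that (2) is sharp for affine data or when $F$ is the identity.

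Several ideas come from earlier work. Combining the decrease of a gradient step with near-orthogonality to an accumulated gradient is due to Nemirovski and Yudin [15]. Related devices appear in Wolfe's conjugate subgradient method [20] and in the safeguarded method of Karimi and Vavasis [13]. Our contribution to the upper bound is to replace convexity by a Lipschitz pseudo-gradient field, a notion going back to Palais [17], and to obtain such a field from the theorem of [3]. The lower bound starts from a chain function in the style of [2,22] and uses the rotation argument of [15]. The new step there is to realize this non-convex chain within the merit function of a strongly monotone SOCCP.

Throughout, $\|\cdot\|$ is the Euclidean norm or the induced norm of a linear or multilinear map. We write $x^2=x\circ x$, and $e$ is the identity of the Jordan product. No constant depends on the dimension or on $\mathcal K$.

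## 2. Preliminaries

For $x=(x_1,x_2)\in\mathbb R\times\mathbb R^{n-1}$, the map $y\mapsto x\circ y$ has the symmetric matrix
$$L_x:=\begin{bmatrix}x_1&x_2^{\mathrm T}\\x_2&x_1I\end{bmatrix}.$$
We need the following known facts; see [10, Proposition 3.4] for (b) and [9, Proposition III.2.2] for (c).

**Property 2.1**

(a) *$\|L_x\|\le\sqrt2\|x\|$, and $L_x$ is positive definite if $x\in\operatorname{int}\mathcal K^n$.*

(b) *If $z\in\mathcal K^n$ and $z^2-a^2\in\mathcal K^n$, then $z\pm a\in\mathcal K^n$.*

(c) *For every $h$, the matrix $2L_h^2-L_{h^2}$ maps $\mathcal K^n$ into itself.*

Since $\mathcal K^n$ is self-dual, (c) gives
$$\langle U\circ h,V\circ h\rangle\ge\tfrac12\langle U\circ V,h^2\rangle\qquad(U,V\in\mathcal K^n).\tag{3}$$
Put $\sigma:=(4-\tau)/2$. Expanding both sides shows that, for arbitrary vectors $x,y,\phi$,
$$(\phi+\sigma x)\circ(\phi+\sigma y)-\frac\tau4\phi^2=\frac\sigma2\big[(x+y+\phi)^2-(x-y)^2-\tau\,x\circ y\big].\tag{4}$$

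Three lemmas prepare the upper bound. Lemma 2.1 is the theorem of Chen and Pan. Lemma 2.2 quantifies the sign condition $\langle\nabla_x\psi_\tau,\nabla_y\psi_\tau\rangle\ge0$ of [4,6], and shows that the sum of the two partial gradients is Lipschitz uniformly in $\tau$. Lemma 2.3 constructs the pseudo-gradient field.

**Lemma 2.1** [3, Corollary 3.1] *The gradient $\nabla\psi_\tau$ is globally Lipschitz continuous, with a constant $\kappa_\tau=O(1+\tau^{-1})$.*

We take $\kappa_\tau\ge1$. The constant can be chosen independently of $\mathcal K$. Indeed, the vector parts of two pairs $(x,y)$ and $(x',y')$ span at most four dimensions, so rotational invariance reduces a single cone to the case $n\le5$. For a product of cones, one adds the squared estimates.

**Lemma 2.2** *Write $\phi=\phi_\tau(x,y)$, $p=\nabla_x\psi_\tau(x,y)$, $q=\nabla_y\psi_\tau(x,y)$ and $w=p+q$.*

(a) *The vectors $U=\phi+\sigma y$ and $V=\phi+\sigma x$ lie in $\mathcal K$, and $U\circ V=\frac\tau4\phi^2$.*

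(b) *$\langle p,q\rangle\ge\tau\,\psi_\tau(x,y)^2/(8\|(x,y)\|^2)$, where $0/0:=0$.*

(c) *$(2-\sqrt\tau)\|\phi\|\le\|w\|\le4\|\phi\|$.*

(d) *The map $(x,y)\mapsto w$ is Lipschitz continuous with an absolute constant.*

*Proof* It suffices to treat one cone. For (b), the passage to products uses the Cauchy–Schwarz inequality. Let
$$z=x+y+\phi,\qquad a=\tfrac{\sqrt\tau}2(x+y),\qquad b=\tfrac{\sqrt{4-\tau}}2(x-y).$$
Then
$$z^2=a^2+b^2=\big(x+\tfrac{\tau-2}2y\big)^2+\tfrac{\tau(4-\tau)}4y^2.\tag{5}$$
Since $U=z-x-\frac{\tau-2}2y$, Property 2.1(b) gives $U\in\mathcal K^n$. By symmetry $V\in\mathcal K^n$, and (4) completes the proof of (a).

By (5), $z\in\operatorname{int}\mathcal K^n$ for a dense set of pairs $(x,y)$. By continuity, we may prove (b) and (c) on this set. Put $h=L_z^{-1}\phi$. Differentiating (5) gives $p=-U\circ h$ and, by symmetry, $q=-V\circ h$. Hence (3) yields $\langle p,q\rangle\ge\frac\tau8\langle\phi^2,h^2\rangle$. Moreover,
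$$\langle\phi^2,h^2\rangle=\langle\phi,h\rangle^2+\|\phi_1h_2+h_1\phi_2\|^2+\|\phi_2\|^2\|h_2\|^2-\langle\phi_2,h_2\rangle^2\ge\langle\phi,h\rangle^2 .$$
Now $\langle\phi,h\rangle\ge\|\phi\|^2/(\sqrt2\|z\|)$ and $\|z\|^2\le2\|(x,y)\|^2$. This proves (b).

Applying (3) to $z-a$ and $z+a$ gives $\|a\circ h\|\le\|z\circ h\|=\|\phi\|$. Since $U+V=2z-\sqrt\tau\,a$, we have $w=-2\phi+\sqrt\tau\,a\circ h$. This proves (c).

For (d), let $\Gamma(a,b):=\langle a,(a^2+b^2)^{1/2}\rangle$. Then
$$\psi_\tau=\tfrac12\big(\|a\|^2+\|b\|^2+\|x+y\|^2\big)-\tfrac2{\sqrt\tau}\,\Gamma(a,b).$$
Lemma 2.1 with $\tau=2$ shows that $\nabla\Gamma$ is Lipschitz with an absolute constant. For general $\tau$, differentiation gives
$$w=(2+\tau/2)(x+y)-2\nabla_a\Gamma(a,b).$$
The linear map $(x,y)\mapsto(a,b)$ has norm at most $\sqrt2$, so (d) follows. □

For $t>0$, define
$$\gamma(t):=2(2-\sqrt\tau)^2\mu+\frac{\tau t}{2R^2},\tag{6}$$
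and extend $\gamma$ continuously to $t=0$.

**Lemma 2.3** *Assume* (A1) *and* (A2), *and put $L:=10B^2\kappa_\tau$. Then*
$$\|\nabla f(\zeta')-\nabla f(\zeta)\|\le L\|\zeta'-\zeta\|\qquad(\zeta\in\Omega,\ \zeta'\in\mathbb R^n).\tag{7}$$
*Moreover, there are a constant $\ell$, depending only on $B$, and an $\ell$-Lipschitz map $X:\Omega\to\mathbb R^n$ such that*
$$\|X\|^2\le\ell f,\qquad\langle\nabla f,X\rangle\ge\|\nabla f\|^2+\gamma(f)f\qquad\text{on }\Omega.\tag{8}$$

*Proof* Evaluate $p,q,w$ at $(F(\zeta),G(\zeta))$, so that $g:=\nabla f=F'^{\mathrm T}p+G'^{\mathrm T}q$. On $\Omega$, Lemma 2.2 gives
$$\|(p,q)\|\le\|w\|\le4\sqrt{2f}\le4\sqrt{2B}.$$
Together with (A1) and Lemma 2.1, this proves (7).

Let $Q=(F'+G')^{-1}$, $h=Qw$ and $X=8B^2h$. The matrix $Q$ is bounded by $B$ and is $2B^3$-Lipschitz. Lemma 2.2(d) and the last display therefore give the Lipschitz property of $X$ and the first inequality in (8).

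Since $F'h+G'h=p+q$, we have $F'h-q=p-G'h$. Consequently
$$\langle g,h\rangle=\langle p,q\rangle+\langle F'h,G'h\rangle+\|F'h-q\|^2\ge\langle p,q\rangle+\frac{\mu\|w\|^2}{4B^2}.\tag{9}$$
By (A2), the matrix $C=(F'-G')Q$ has norm at most $1$. Also $2Q^{\mathrm T}g-w=C^{\mathrm T}(p-q)$ and $\|p-q\|\le\|w\|$. Squaring gives
$$\langle g,h\rangle\ge\|Q^{\mathrm T}g\|^2\ge\frac{\|g\|^2}{4B^2}.\tag{10}$$
Add (9) and (10), multiply by $4B^2$, and use Lemma 2.2(b),(c). □

Two consequences of (8) are
$$\|\nabla f\|^2\ge\gamma(f)^2f/\ell\ \text{ on }\Omega,\qquad\gamma(f(\zeta^0))\le\ell/4.\tag{11}$$
With (7), the first shows that steepest descent with exact line search halves $f$ in $O(\mu^{-2})$ iterations, and reaches $f\le\epsilon^2$ in $O((R/\epsilon)^4)$ iterations. The improvement to (2) comes from the Lipschitz continuity of $X$. This field is used only in the analysis and is never computed.

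## 3. Main results

We first prove the upper bound and then construct the problems that match it. Fix constants $0<c_1\le\frac12$ and $c_1<c_2<1$.

**Algorithm 3.1** A *cycle of length $m$* from a point $\zeta_0$ performs the following iteration for $k=0,\dots,m-1$. Write $f_k=f(\zeta_k)$ and $g_k=\nabla f(\zeta_k)$, and stop the algorithm if $g_k=0$.

1. Form the Dai–Yuan direction [7]:
$$d_0=-g_0,\qquad d_k=-g_k+\frac{\|g_k\|^2}{\langle d_{k-1},g_k-g_{k-1}\rangle}\,d_{k-1}\quad(k\ge1).$$
2. Let $\hat s_k$ be the first of $1,\frac12,\frac14,\dots$ for which $\hat\zeta_k=\zeta_k-\hat s_kg_k$ satisfies $f(\hat\zeta_k)\le f_k-\frac12\hat s_k\|g_k\|^2$.
3. Choose $\zeta_{k+1}=\zeta_k-s_kg_k+\alpha_kd_k$, with $s_k,\alpha_k\ge0$, such that
$$f_{k+1}\le f_k+c_1\langle g_k,\zeta_{k+1}-\zeta_k\rangle,\qquad\langle g_{k+1},d_k\rangle\ge c_2\langle g_k,d_k\rangle,\qquad f_{k+1}\le f(\hat\zeta_k).\tag{12}$$

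The first cycle starts at $\zeta^0$ with $m=1$, and each later cycle starts where the previous one ended. A cycle is *successful* if $f_0\ge(1+m^{-2})f_m$. After an unsuccessful cycle, $m$ is doubled.

For $s_k=0$, the first two conditions in (12) are the Wolfe conditions. The ordinary conjugate gradient step is thus admissible whenever it does as well as the gradient step. On a strongly convex quadratic with exact line searches, this is always the case.

An admissible step always exists. We show below that $\langle g_k,d_k\rangle<0$. Since $f\ge0$, the function $f(\hat\zeta_k+\alpha d_k)-c_1\alpha\langle g_k,d_k\rangle$ then has a minimizer $\alpha_k$ on $[0,\infty)$. This $\alpha_k$ and $s_k=\hat s_k$ satisfy (12).

**Lemma 3.1** *Assume* (A1) *and* (A2). *Suppose that a cycle of length $m$ starts in $\Omega$ and ends with $f_m\ge t>0$. If $\gamma:=\gamma(t)>0$ and*
$$m>\min\Big\{2\sqrt{\frac L{(1-c_2)\gamma}},\ \frac\ell{(1-c_2)\gamma}\Big\},\tag{13}$$
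*then $f_0>\big(1+\frac{c_1\gamma}{4\ell}\big)f_m$.*

*Proof* Put $D_{-1}=0$, $D_k=d_k/\langle g_k,d_k\rangle$, $l_k=\langle g_k,D_{k-1}\rangle$ and $\lambda_k=(1-l_k)/\|g_k\|^2$. We have $l_0=0$. If $\langle g_{k-1},d_{k-1}\rangle<0$, then (12) gives $l_k\le c_2$, and Step 1 reads
$$d_k=-(D_{k-1}+\lambda_kg_k)/\lambda_k .$$
Thus $\langle g_k,d_k\rangle=-1/\lambda_k<0$. By induction, all these quantities are well defined, and
$$D_k=D_{k-1}+\lambda_kg_k,\qquad\lambda_k\|g_k\|^2\ge1-c_2,\qquad\|D_k\|^2=\|D_{k-1}\|^2+(1+l_k)\lambda_k.\tag{14}$$
Let $\Lambda=\sum_{k<m}\lambda_k$ and $\Delta=f_0-f_m$. Then $\|D_k\|^2\le2\Lambda$ for $k<m$.

Write $\zeta_k-\zeta_{k+1}=s_kg_k+t_kD_k$ with $t_k\ge0$. Since $1=\langle g_k,D_k\rangle\le\|g_k\|\|D_k\|$, the first condition in (12) gives
$$\|\zeta_k-\zeta_{k+1}\|\le\|D_k\|\big(s_k\|g_k\|^2+t_k\big)\le\|D_k\|(f_k-f_{k+1})/c_1 .$$
Put $X_k=X(\zeta_k)$. Using (8) and (14), and summing by parts, we obtain
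$$\begin{aligned}(1-c_2)m+\gamma f_m\Lambda&\le\sum_{k<m}\lambda_k\langle g_k,X_k\rangle\\&=\langle D_{m-1},X_m\rangle+\sum_{k<m}\langle D_k,X_k-X_{k+1}\rangle\\&\le\sqrt{2\ell f_m\Lambda}+2\ell\Lambda\Delta/c_1 .\end{aligned}$$
Suppose that $\Delta\le c_1\gamma f_m/(4\ell)$. Then
$$(1-c_2)m+\tfrac12\gamma f_m\Lambda\le\sqrt{2\ell f_m\Lambda}\le\tfrac12\gamma f_m\Lambda+\ell/\gamma .$$
Hence $(1-c_2)m\le\ell/\gamma$ and $f_m\Lambda\le8\ell/\gamma^2$.

By (7), $\hat s_k\ge1/(2L)$. The last condition in (12) therefore gives $\sum_{k<m}\|g_k\|^2\le4L\Delta$. By (14) and the Cauchy–Schwarz inequality,
$$(1-c_2)m^2\le\Lambda\sum_{k<m}\|g_k\|^2\le\frac{c_1L\gamma}\ell f_m\Lambda\le\frac{4L}\gamma .$$
The two bounds on $m$ contradict (13). □

**Theorem 3.1** *Assume* (A1) *and* (A2).

(a) *Suppose that $\mu>0$ or $R<\infty$, and let $0<\epsilon^2<f(\zeta^0)$. Algorithm 3.1 reaches $f\le\epsilon^2$ within*
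$$C\min\Big\{\mu^{-3/2}\Big\lceil\log_2\frac{f(\zeta^0)}{\epsilon^2}\Big\rceil,\ \Big(\frac R\epsilon\Big)^3\Big\}$$
*iterations, where $C$ depends only on $B,\tau,c_1,c_2$.*

(b) *Suppose that $\mu>0$ and $0<\tau\le\bar\tau<4$. There are constants $C',C''$, depending only on $B,\bar\tau,c_1,c_2$, with the following property. If the cycle length is held at $m=\lceil C'\min\{\sqrt{\kappa_\tau/\mu},\,1/\mu\}\rceil$, then each halving of $f$ takes at most*
$$C''\min\{\kappa_\tau^{1/2}\mu^{-3/2},\ \mu^{-2}\}$$
*iterations. In particular, this bound stays finite as $\tau\to0$.*

*Proof* By (11), the algorithm stops only at a solution.

(a) For $0<t<f(\zeta^0)$, put
$$\bar m:=\gamma(t)^{-1/2}\max\big\{3\sqrt{L/(1-c_2)},\ 2\sqrt{\ell/c_1}\big\}.$$
Then $\bar m\ge1$ by (11). By Lemma 3.1, a cycle of length at least $\bar m$ that ends with $f>t$ is successful. Hence every cycle that starts with $f>t$ has length at most $2\bar m$.

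Consider the cycles that start with $f\in(t,2t]$. The lengths of the unsuccessful ones are distinct powers of $2$, so they sum to at most $4\bar m$. Each successful one divides $f$ by at least $1+(2\bar m)^{-2}$, so there are at most $4\bar m^2+1$ of these. Altogether, these cycles contain at most $14\bar m^3=O(\gamma(t)^{-3/2})$ iterations.

Now sum over the values $t=2^i\epsilon^2<f(\zeta^0)$, $i\ge0$. Keeping only the first term of (6) gives the first bound. Keeping only the second gives a geometric series with sum $O((R/\epsilon)^3)$.

(b) We have $\gamma(t)\ge2(2-\sqrt{\bar\tau})^2\mu$, and $\ell$ does not depend on $\tau$. For suitable $C'$, condition (13) therefore holds. Each cycle then divides $f$ by at least $1+c\mu$, where $c>0$ depends only on $B,\bar\tau,c_1$. So $O(1/\mu)$ cycles halve $f$. □

**Remark 3.1** An iteration needs only logarithmically many evaluations of $f$ and $\nabla f$. Step 2 needs $O(\log L)$. For Step 3, put
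$$\varpi(t)=f(\hat\zeta_k-tD_k)-f(\hat\zeta_k)+c_1t .$$
It suffices to find $t\ge0$ with $\varpi(t)\le0$ and $\varpi'(t)\ge c_1-c_2$. Unless $t=0$ qualifies, bisect $[0,2f_k/c_1]$. Keep $\varpi\le0$ and $\varpi'<c_1-c_2$ at the left end, and $\varpi>0$ at the right end. By (7), any such interval is longer than $2(c_2-c_1)/(L\|D_k\|^2)$. By (14) and (11),
$$\|D_k\|^2\le\sum_{j\le k}\|g_j\|^{-2}\le\frac{m\ell}{\gamma(f_k)^2f_k}.$$
For fixed $B$ and $\tau$, the bisection therefore ends after $O(\log(2+m/\gamma(f_k)))$ steps.

We turn to the lower bound. Lemma 3.2 realizes certain least-squares functions exactly as SOC merit functions. Lemma 3.3 supplies a function whose gradient reveals new coordinates slowly. Lemma 3.4 puts that function into the form required by Lemma 3.2.

**Lemma 3.2** *Let $C_0\ge1$, $0<\nu\le1$ and $\rho_0\ge\nu^{-1/2}$. Let $\Phi,\xi:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. Suppose that the norms of $\Phi',\xi',(\xi')^{-1}$ and the Lipschitz constants of $\Phi',\xi'$ are at most $C_0$, and that for all $v,h$,*
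$$\langle h,\Phi'(v)h\rangle\ge\tfrac\nu2\|h\|^2,\qquad\|\Phi(0)\|\le3,\qquad\|v\|\le\rho_0(1+\|\Phi(v)\|).\tag{15}$$
*Put $P(\zeta)=\Phi(\xi(\zeta))$. For every $r\ge1$, there is an SOCCP on $\mathcal K^n$ with the following properties.*

(a) *The Jacobian conditions in* (A1) *hold, and* (A2) *holds with $\mu=\nu/B$, where $B$ depends only on $C_0$ and $\tau$.*

(b) *$\{f\le r^2/2\}=\{\|P\|\le r\}$, and $f=\frac12\|P\|^2$ on a neighbourhood of this set.*

(c) *On this set $\|(F,G)\|\le C\rho_0$, where $C$ depends only on $r$ and $\tau$.*

*Proof* Let $\rho=M\rho_0$, where $M$ is large and depends only on $r$. By (15), we may assume $\|\xi\|\le\rho/4$ wherever $\|P\|\le r+5$. At such points $\|L_{\rho e+\xi}^{-1}\|\le2/\rho$. Let $\theta$ be a smooth radial cutoff with $\theta(P)=1$ for $\|P\|\le r+3$ and $\theta(P)=0$ for $\|P\|\ge r+4$. Define
$$Z:=\frac\tau4\,\theta(P)\,L_{\rho e+\xi}^{-1}P^2,\qquad\sigma F:=\rho e+\xi+P,\qquad\sigma G:=Z+P,$$
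with $Z=0$ where $\theta(P)=0$.

Regard $Z$ as a function of $(\xi,P)$. This function and its first two derivatives are at most $C_r/\rho$ in norm, and its first derivative in $\xi$ is at most $C_r/\rho^2$. Here $C_r$ depends only on $r$. For large $M$, it follows that $\|Z\|\le1$, and that $F',G'$ are bounded and Lipschitz with constants depending only on $C_0$ and $\tau$.

Fix $h$, and put $\alpha=\|\xi'h\|$ and $\beta=\|P'h\|$. Since $1/\rho\le\sqrt\nu/M$, for large $M$ we have
$$\|Z'h\|\le\tfrac18\sqrt\nu\,(\beta+\sqrt\nu\,\alpha).$$
By (15), $\langle\xi'h,P'h\rangle\ge\frac\nu2\alpha^2$. Therefore
$$\sigma^2\langle F'h,G'h\rangle\ge\tfrac\nu2\alpha^2+\beta^2-\tfrac18(\beta+\sqrt\nu\,\alpha)^2\ge\tfrac\nu4\alpha^2,$$
$$\sigma\|(F'+G')h\|\ge\sqrt{\alpha^2+4\beta^2}-\tfrac18(\alpha+\beta)\ge\tfrac12\alpha .$$
As $\alpha\ge\|h\|/C_0$, this proves (a).

Suppose that $\|P\|\le r+3$. Then $(\sigma F-P)\circ(\sigma G-P)=\frac\tau4P^2$. By (4),
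$$(F+G-P)^2=(F-G)^2+\tau\,F\circ G,$$
where $\circ$ is the Jordan product. Also $\sigma(F+G-P)=\rho e+\xi+Z+\frac\tau2P$ lies in $\mathcal K^n$ for large $M$. Hence
$$\phi_\tau(F,G)=-P\qquad\text{wherever }\|P\|\le r+3.\tag{16}$$

Conversely, suppose that $\phi=\phi_\tau(F,G)$ has norm at most $r$. By Lemma 2.2(a), the vector $U=\phi+Z+P$ lies in $\mathcal K^n$, and
$$\langle U,\ \rho e+\xi+U-Z\rangle=\tfrac\tau4\|\phi\|^2\le r^2 .$$
We have $\langle U,e\rangle\ge\|U\|/\sqrt2$ and $\langle U,U-Z\rangle\ge-1$. By (15), $\langle P,\xi\rangle\ge-3\|\xi\|$ and $\|\xi\|\le\rho_0(r+2+\|U\|)$. Thus
$$M\rho_0\|U\|/\sqrt2\le r^2+1+(r+4)\rho_0(r+2+\|U\|).$$
For large $M$, this forces $\|U\|\le1$, and so $\|P\|\le r+2$. Now (16) proves (b). Part (c) follows from the definitions of $F$ and $G$. □

Fix an integer $W\ge1$, and put
$$\nu:=\frac1{36W^2},\qquad N:=3W^3 .$$
Split the coordinates of $\mathbb R^N$ into $W^2$ consecutive blocks of length $3W$. Let $A$ be block diagonal, each block being $\nu I$ plus the Laplacian matrix of a path with $3W$ vertices. Then $A$ is tridiagonal and $\nu I\preceq A\preceq5I$.

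Let $\mathbf a_j$ and $\mathbf b_j$ be the indicator vectors of the first and last thirds of block $j$, scaled to unit length. For $u\in\mathbb R^N$, write $a_j=\langle\mathbf a_j,u\rangle$, $b_j=\langle\mathbf b_j,u\rangle$ and $b_0=1$.

Fix smooth non-decreasing functions $\Psi$ and $\Theta$, independent of $W$, with compactly supported derivatives and
$$\Psi=0\text{ on }(-\infty,0],\qquad\Psi=1\text{ on }[1,\infty),\qquad0\le\Theta\le72,\qquad\Theta'\ge9\text{ on }[-1,5].$$
Define
$$H(u):=\sum_{j=1}^{W^2}\Psi(b_{j-1})\Theta(a_j),\qquad\eta:=\sqrt{9-2\nu H},$$
$$\varphi(u):=\tfrac12\langle u,Au\rangle+\tfrac12\eta(u)^2,\qquad\vartheta(u):=\eta(u)-\langle u,\nabla\eta(u)\rangle .$$
In the next two lemmas, all implied constants are absolute.

**Lemma 3.3**

(a) *$\sqrt5\le\eta\le3$ and $\|\nabla\eta\|=O(\sqrt\nu)$. The second and third derivatives of $\eta$ are $O(\nu)$.*

(b) *There is a map $Y:\mathbb R^N\to\mathbb R^N$, with $Y,Y',Y''=O(1)$, such that $\langle\nabla\varphi(u),Y(u)\rangle=\nu\vartheta(u)$ whenever $b_{W^2}=0$.*

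(c) *There are indices $i_0<i_1<\dots<i_{W^3-1}<N$ with the following property. If $u$ is supported on the first $i_k$ coordinates, then $b_{W^2}=0$ and $\nabla\varphi(u)$ is supported on the first $i_k+1$ coordinates.*

*Proof* The vectors $\mathbf a_j,\mathbf b_j$ are orthonormal, and different terms of $H$ involve different ones. Hence $0\le\nu H\le2$, $\|\nabla H\|=O(W)$, and the second and third derivatives of $H$ are $O(1)$. The chain rule gives (a).

Since $\Psi'$ and $\Theta'$ have compact support, $\langle u,\nabla H(u)\rangle$ is likewise a sum of $W^2$ bounded terms, in separate variables and with bounded derivatives. So $\vartheta=\eta+\nu\langle u,\nabla H\rangle/\eta$ and its first two derivatives are $O(1)$.

Let $J$ be the matrix with columns $\mathbf a_j,\mathbf b_j$, and put
$$E(u):=J^{\mathrm T}A^{-1}\nabla\varphi(u)=J^{\mathrm T}\big(u-\nu A^{-1}\nabla H(u)\big).$$
Then $E',E''=O(1)$. We claim that $\|E(u)\|\ge1$ whenever $b_{W^2}=0$.

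The smallest non-zero eigenvalue of the path Laplacian is $4\sin^2(\pi/(6W))\ge16\nu$. On each block, $\nu A^{-1}$ therefore differs from the projection onto the constants by at most $1/16$ in norm. It follows that
$$\tfrac14\le\nu\langle\mathbf c,A^{-1}\mathbf c'\rangle\le\tfrac12\qquad\text{for }\mathbf c,\mathbf c'\in\{\mathbf a_j,\mathbf b_j\}.$$
Let $j$ be the first index with $b_j<1$. On block $j$, the gradient $\nabla H$ equals $\alpha\mathbf a_j+\beta\mathbf b_j$, with $\alpha=\Theta'(a_j)$ and $\beta\ge0$. The two corresponding components of $E$ are $a_j-s$ and $b_j-s'$, where
$$\tfrac14(\alpha+\beta)\le s,s'\le\tfrac12(\alpha+\beta).$$
If $\|E\|<1$, then $s'<2$, so $\alpha+\beta<8$. This gives $-1<a_j<5$ and hence $\alpha\ge9$, a contradiction. The claim is proved.

Fix a smooth function $\varrho\ge\frac12$ with $\varrho(t)=t$ for $t\ge1$, and set
$$Y:=\vartheta\,\nu A^{-1}J\,\frac E{\varrho(\|E\|^2)}.$$
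The map $E\mapsto E/\varrho(\|E\|^2)$ and its first two derivatives are $O(1)$, so $Y,Y',Y''=O(1)$. Moreover, $\langle\nabla\varphi,Y\rangle=\nu\vartheta\|E\|^2/\varrho(\|E\|^2)$. The claim now gives (b).

For (c), list in increasing order the numbers $3W(j-1)+i$ with $1\le j\le W^2$ and $W\le i<2W$. Suppose that $u$ is supported on the first $3W(j-1)+i$ coordinates. Then $b_{j'}=0$ for all $j'\ge j$. Since $\Psi(0)=\Psi'(0)=0$, the vector $\nabla H(u)$ is supported on the first $3W(j-1)+W$ coordinates. Finally, $\nabla\varphi=Au-\nu\nabla H$, and $A$ is tridiagonal. □

**Lemma 3.4** *There are maps $\Phi,\xi$ on $\mathbb R^N\times\mathbb R^N\times\mathbb R$ that satisfy the hypotheses of Lemma 3.2 with $C_0=O(1)$ and $\rho_0=O(W)$, and for which $f^*:=\frac12\|P\|^2$ satisfies*
$$f^*(u,0,0)=\varphi(u)\ \text{ for all }u,\qquad\nabla f^*(u,0,0)=(\nabla\varphi(u),0,0)\ \text{ if }b_{W^2}=0.\tag{17}$$

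*Proof* By Lemma 3.3, there is an absolute constant $\delta\in(0,1]$ with $\delta\|\nabla^2\eta\|\le\nu/2$ and $\delta\|Y'\|\le1/2$. Put
$$\chi(t):=\delta\sin(t/\delta),\qquad\omega(t):=3\int_0^t|\chi''(s)|\,ds,\qquad S:=(A-\nu^2I)^{1/2},$$
and define
$$\Phi(u,v,t):=\big(\nu u-Sv-\chi(t)\nabla\eta(u),\ \ Su+\nu v,\ \ \chi'(t)\eta(u)+\nu t+\omega(t)\big),$$
$$\xi(u,v,t):=\big(u-\chi(t)Y(u),\ v,\ t\big).$$
By Lemma 3.3, both Jacobians are bounded and Lipschitz with absolute constants. The Jacobian $\xi'$ is block triangular and $\|\chi Y'\|\le1/2$, so its inverse is also $O(1)$.

The off-diagonal blocks of $\Phi'$ cancel in its symmetric part. The diagonal blocks are
$$\nu I-\chi\nabla^2\eta,\qquad\nu I,\qquad\nu+\chi''\eta+3|\chi''|,$$
and each is at least $\nu/2$. Also $\|\Phi(0)\|=\eta(0)\le3$. Next,
$$\|(\nu u-Sv,\ Su+\nu v)\|^2=\langle u,Au\rangle+\langle v,Av\rangle\ge\nu\|(u,v)\|^2,\qquad|\nu t+\omega(t)|\ge|t|-6 .$$
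The remaining terms of $\Phi$ are $O(1)$. Thus (15) holds with $\rho_0=O(\nu^{-1/2})=O(W)$.

At $(u,0,0)$ we have $\Phi=(\nu u,Su,\eta(u))$, so $\frac12\|\Phi\|^2=\varphi(u)$. Since $\chi'(0)=1$ and $\chi(0)=\chi''(0)=\omega'(0)=0$, the gradient of $\frac12\|\Phi\|^2$ at this point is $(\nabla\varphi(u),0,\nu\vartheta(u))$. The map $\xi$ fixes the point, and the chain rule gives
$$\nabla f^*(u,0,0)=\big(\nabla\varphi(u),\ 0,\ \nu\vartheta(u)-\langle\nabla\varphi(u),Y(u)\rangle\big).$$
By Lemma 3.3(b), the last component vanishes when $b_{W^2}=0$. □

The zero of $f^*$ lies off the subspace $\{v=0,\ t=0\}$. The change of variables $\xi$ removes the component of the gradient that would lead out of this subspace.

**Theorem 3.2** *For each $\tau\in(0,4)$ there is a constant $B$ such that the following holds for every integer $W\ge1$. All problems below are posed on a single second-order cone and satisfy* (A1) *and* (A2) *with $\mu=1/(BW^2)$.*

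(a) *For every $T\ge1$, there is a problem with $\frac52\le f(\zeta^0)\le\frac92$ and $R\le C(\tau,T)\,W$ on which every sequence with*
$$\zeta^{k+1}\in\zeta^0+\operatorname{span}\{\nabla f(\zeta^0),\dots,\nabla f(\zeta^k)\},\qquad f(\zeta^k)\le Tf(\zeta^0)\tag{18}$$
*satisfies $f(\zeta^k)>\frac12f(\zeta^0)$ for all $k<W^3$.*

(b) *Consider any deterministic method in dimension $7W^3+1$ that starts at $\zeta^0=0$ and chooses each point from the values of $f$ and $\nabla f$ at the earlier points. There is a problem on which $f(\zeta^k)>\frac12f(\zeta^0)$ for all $k<W^3$.*

(c) *There is a problem on $\mathcal K^2$ on which steepest descent with exact line search needs at least $W^4/8$ iterations to halve $f$.*

*Proof* (a) Apply Lemma 3.2 to the maps of Lemma 3.4, with $r=3\sqrt T$ and $\zeta^0=0$. Then $f(\zeta^0)=\varphi(0)\in[\frac52,\frac92]$, and Lemma 3.2 gives the assertions on $B$, $\mu$ and $R$. By (18) and Lemma 3.2(b), $f=f^*$ near every $\zeta^k$.

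Using (17) and Lemma 3.3(c), we see by induction that $\zeta^k=(u^k,0,0)$ for $k<W^3$, where $u^k$ is supported on the first $i_k$ coordinates. Hence
$$f(\zeta^k)=\varphi(u^k)\ge\tfrac52>\tfrac12f(\zeta^0).$$

(b) Append a variable $y\in\mathbb R^{W^3}$ on which $\Phi$ and $\xi$ act as the identity. This adds $\frac12\|y\|^2$ to $f^*$ and preserves the hypotheses of Lemma 3.2. Let $\mathcal V_k$ be spanned by the first $i_k$ coordinates of $u$ and the first $k$ coordinates of $y$. Define $\mathcal V_k^+$ in the same way, with $i_k+1$ in place of $i_k$. Then
$$\nabla f^*(\mathcal V_k)\subset\mathcal V_k^+\subsetneq\mathcal V_{k+1},\qquad f^*\ge\tfrac52\ \text{ on }\mathcal V_k .$$

We construct an orthogonal matrix $\mathcal O$ such that the method, applied to $\zeta\mapsto f^*(\mathcal O^{\mathrm T}\zeta)$, has $\zeta^k\in\mathcal O\mathcal V_k$ for $k<W^3$. Choose $\mathcal O$ to be any isometry on $\mathcal V_0^+$. Suppose that $\mathcal O$ has been fixed on $\mathcal V_k^+$ and that $\zeta^0,\dots,\zeta^k\in\mathcal O\mathcal V_k$. The values and gradients at these points are then determined, and so is $\zeta^{k+1}$. Since $\mathcal V_{k+1}$ is strictly larger than $\mathcal V_k^+$, we can extend $\mathcal O$ isometrically to $\mathcal V_{k+1}^+$ so that $\zeta^{k+1}\in\mathcal O\mathcal V_{k+1}$. After the last step, extend $\mathcal O$ to the whole space.

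Now apply Lemma 3.2 with $\xi(\mathcal O^{\mathrm T}\cdot)$ in place of $\xi$, and with $r$ larger than $\|P(\zeta^k)\|$ for all $k<W^3$. The method generates the same points on the resulting merit function. The constant $B$ does not depend on $r$, so (b) follows.

(c) Apply Lemma 3.2 with $\nu=W^{-2}$, $\rho_0=1/\nu$, $r=2$, $\xi$ the identity, and $\Phi(v)=(v_1,\nu v_2)$. Start at $\zeta^0=(\nu,1/\nu)$. By Lemma 3.2(b), the iterates are those for the quadratic $\frac12(\zeta_1^2+\nu^2\zeta_2^2)$, namely
$$\zeta^k=\Big(\frac{1-\nu^2}{1+\nu^2}\Big)^k\big((-1)^k\nu,\ 1/\nu\big).$$
Thus $f(\zeta^k)\ge(1-4k\nu^2)f(\zeta^0)$, which proves (c). □

The two theorems together determine the complexity of the merit function approach on this class of problems.

**Corollary 3.1** *Fix $\tau\in(0,4)$ and a sufficiently large $B$. Consider all problems satisfying* (A1) *and* (A2), *in all dimensions.*

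(a) *Among descent methods that move in the span of past gradients, the best worst-case number of iterations needed to halve $f$ is of exact order $\mu^{-3/2}$ as $\mu\to0$. Algorithm 3.1 attains this order. For steepest descent with exact line search, the exact order is $\mu^{-2}$.*

(b) *Among all deterministic methods that use only $f$ and $\nabla f$, the best worst-case number of evaluations needed to halve $f$ lies between positive multiples of $\mu^{-3/2}$ and $\mu^{-3/2}\log(1/\mu)$, as $\mu\to0$.*

(c) *On the problems with $R<\infty$, no descent method as in* (a) *reaches $f\le\epsilon^2$ within $O((R/\epsilon)^a)$ iterations for some $0\le a<3$, uniformly in the problem and in $\epsilon^2<f(\zeta^0)$. Algorithm 3.1 attains $a=3$.*

*Proof* Algorithm 3.1 satisfies (18) with $T=1$. The upper bounds follow from Theorem 3.1, Remark 3.1 and the observation after (11). For the lower bounds in (a) and (b), apply Theorem 3.2 with $W=\lfloor(B\mu)^{-1/2}\rfloor$. For (c), take $T=1$ and $\epsilon^2=f(\zeta^0)/2$ in Theorem 3.2(a). Then $R/\epsilon=O(W)$, while at least $W^3$ iterations are needed. □

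## References

[1] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, *Accelerated methods for nonconvex optimization*, SIAM J. Optim. 28 (2018), pp. 1751–1772.

[2] Y. Carmon, J.C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I, II*, Math. Program. 184 (2020), pp. 71–120, and 185 (2021), pp. 315–355.

[3] J.-S. Chen and S. Pan, *Lipschitz continuity of the gradient of a one-parametric class of SOC merit functions*, Optimization 59 (2010), pp. 661–676.

[4] J.-S. Chen and S. Pan, *A one-parametric class of merit functions for the second-order cone complementarity problem*, Comput. Optim. Appl. 45 (2010), pp. 581–606.

[5] J.-S. Chen, D. Sun, and J. Sun, *The $SC^1$ property of the squared norm of the SOC Fischer–Burmeister function*, Oper. Res. Lett. 36 (2008), pp. 385–392.

[6] J.-S. Chen and P. Tseng, *An unconstrained smooth minimization reformulation of the second-order cone complementarity problem*, Math. Program. 104 (2005), pp. 293–327.

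[7] Y.-H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim. 10 (1999), pp. 177–182.

[8] S. Das Gupta, R.M. Freund, X.A. Sun, and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530.

[9] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[10] M. Fukushima, Z.-Q. Luo, and P. Tseng, *Smoothing functions for second-order-cone complementarity problems*, SIAM J. Optim. 12 (2002), pp. 436–460.

[11] O. Hinder, A. Sidford, and N. Sohoni, *Near-optimal methods for minimizing star-convex functions and beyond*, in Proceedings of the Conference on Learning Theory, 2020.

[12] C. Kanzow and H. Kleinmichel, *A new class of semismooth Newton-type methods for nonlinear complementarity problems*, Comput. Optim. Appl. 11 (1998), pp. 227–251.

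[13] S. Karimi and S. Vavasis, *Nonlinear conjugate gradient for smooth convex functions*, arXiv:2111.11613.

[14] M.H. Li, K.W. Meng, and X.Q. Yang, *Kurdyka–Łojasiewicz inequality and error bounds of D-gap functions for nonsmooth and nonmonotone variational inequality problems*, J. Global Optim. (2025), doi: 10.1007/s10898-025-01558-6.

[15] A.S. Nemirovski and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York, 1983.

[16] Yu. Nesterov and L. Scrimali, *Solving strongly monotone variational and quasi-variational inequalities*, Discrete Contin. Dyn. Syst. 31 (2011), pp. 1383–1396.

[17] R.S. Palais, *Lusternik–Schnirelman theory on Banach manifolds*, Topology 5 (1966), pp. 115–132.

[18] S. Pan and J.-S. Chen, *A linearly convergent derivative-free descent method for the second-order cone complementarity problem*, Optimization 59 (2010), pp. 1173–1197.

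[19] C.-K. Sim, J. Sun, and D. Ralph, *A note on the Lipschitz continuity of the gradient of the squared norm of the matrix-valued Fischer–Burmeister function*, Math. Program. 107 (2006), pp. 547–553.

[20] P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, Math. Programming Stud. 3 (1975), pp. 145–173.

[21] P. Yue, C. Fang, and Z. Lin, *On the lower bound of minimizing Polyak–Łojasiewicz functions*, in Proceedings of the Conference on Learning Theory, 2023.

[22] D. Zhou and Q. Gu, *Lower bounds for smooth nonconvex finite-sum optimization*, in Proceedings of the International Conference on Machine Learning, 2019.
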